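\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pminsr}{\textsc{PrivMinSR}}
\newcommand{\pmaxdeg}{\textsc{PrivMaxDeg}}

\title{Approaching a Fixed Epidemic Threshold with Edge Differential Privacy\\
Takes $\Theta(\log\log n)$ Hops}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vaccination can suppress an epidemic by lowering the spectral radius of the contact network. When contacts are private, a vaccination strategy is often implicit: a curator publishes a differentially private message, and each person combines it with nearby contacts to decide whether to be vaccinated. Nguyen et al.\ meet any target for the maximum degree in this way, and their decoder looks only two hops away. We determine how far one must look for the spectral radius. Fix a target $\tau>4$, a small $\eta>0$ and $\epsilon\in(0,1]$, and let $\delta\le 1/n$ be inverse polynomial. We show that $\Theta(\log\log n)$ hops are necessary and sufficient to reach spectral radius $(1+\eta)\tau$ with $O(\log n)$ times the optimal number of vaccines for $\tau$. With $o(\log\log n)$ hops, even $\tau^2/4$ cannot be guaranteed at approximation ratio $n^{1/4}$. Without the private message, $\Omega(\log n)$ hops are needed. For fixed $\tau\ge16$, small $\eta\ge1/\ln n$ and a sufficiently large polylogarithmic ratio, the optimal number of hops is $\Theta(\eta^{-1/2}\log\log n)$.
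\end{abstract}

\section{Introduction}

In many network models of an epidemic, an outbreak dies out quickly if the spectral radius $\rho(G)$ of the contact network $G$ is below a threshold that depends only on the disease~\cite{GMT,Prakash}. Vaccinating a person removes a node. A natural goal is therefore to remove as few nodes as possible so that the spectral radius falls to a target $\tau$. Without privacy, this has a polylogarithmic approximation if the target may be exceeded by a factor $1+\eta$~\cite{Saha}.

Contacts are sensitive, and Nguyen, Srinivasan, Valieva, Vullikanti and Wu~\cite{NSVVW} introduced the edge differentially private version of this problem, \pminsr. They also introduced \pmaxdeg, in which the target is a maximum degree. Publishing the vaccinated set \emph{explicitly} forces an error in the target that grows with the population size $n$. For \pmaxdeg{} they avoid this error with an \emph{implicit} solution. The curator publishes a private ordering of the nodes, and each node works out its own status from the ordering, its contacts, and its contacts' contacts. The degree target is then met exactly. For \pminsr{} they instead control two local upper bounds on $\rho$, namely the number of walks of length four and the sum of the degrees of a node's neighbors.

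We ask whether a better message, or a better local rule, can do for the spectral radius what the ordering does for the degree. The resource that we measure is the number $r$ of hops that a node inspects when it decodes. Some limit on the decoder is needed, since nodes that see the whole graph can solve the problem with no message at all. The radius $r$ also has a direct privacy meaning: a contact remains protected against everyone at distance at least $r$ from it, even if they all collude. In the following summary, $\epsilon\in(0,1]$ is fixed, $\delta\le1/n$ is inverse polynomial, and approximation ratios are relative to the optimum for the target $\tau$.

\medskip\noindent
\textbf{1. Reaching the threshold with $O(\log\log n)$ hops.}
For fixed $\tau\ge1$ and $\eta\in(0,1]$, we give a polynomial-time implicit solution with spectral radius at most $(1+\eta)\tau$, ratio $O(\log n)$, and $O(\log\log n)$ hops. For every $\tau\ge1$ and $1/\ln n\le\eta\le1$, we obtain a polylogarithmic ratio with $O(\eta^{-1/2}\log\log n)$ hops (Theorem~\ref{thm:upper}). The curator publishes a noisy ``endemic level'' for each node. The noise is much larger than the levels, and the nodes remove it locally.

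\medskip\noindent
\textbf{2. A quadratic barrier for fewer hops.}
For fixed $\tau>4$, no implicit solution with $o(\log\log n)$ hops and ratio at most $n^{1/4}$ can guarantee spectral radius $\tau^2/4$ (Theorem~\ref{thm:quadratic}). The two-hop \pmaxdeg{} algorithm of~\cite{NSVVW}, run with degree target $\lfloor\tau^2\rfloor$, guarantees $\tau^2$. So no constant-radius method, including those of~\cite{NSVVW} for \pminsr, improves on plain degree reduction by more than a factor of four in the worst case.

\medskip\noindent
\textbf{3. The optimal tradeoff between accuracy and radius.}
For fixed $\tau\ge16$ and $n^{-1/50}\le\eta\le10^{-6}$, reaching $(1+\eta)\tau$ at ratio $n^{1/4}$ requires $\Omega(\eta^{-1/2}\log\log n)$ hops (Theorem~\ref{thm:lower}). This matches our algorithm when $\eta\ge1/\ln n$. It also shows that meeting a spectral target exactly requires $n^{\Omega(1)}$ hops, whereas a degree target requires two. Without a message, the bound becomes $\Omega(\eta^{-1/2}\log n)$. For constant $\eta$, one private broadcast thus shrinks the radius exponentially.

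\medskip
The lower bounds place no limit on computation. They hold even if the curator may send each person a separate confidential recommendation. The main text gives the algorithms, statements and ideas, and the appendix gives complete proofs.

\section{Related Work}

Implicit private solutions were introduced by Gupta et al.~\cite{Gupta} for covering problems; see also~\cite{DL,NSVVW}. They are instances of the billboard model~\cite{Hsu}, which implies joint differential privacy~\cite{Kearns}. Kamath, Kumar and Manurangsi~\cite{KKM} point out that unrestricted decoders trivialize the model. They restrict the decoder's running time and prove conditional lower bounds for all representations. We restrict its radius, and our bounds are unconditional. Work on the private release of graph spectra, such as~\cite{FLPXZ}, concerns estimation and does not choose nodes to remove. We know of no earlier bounds on the decoding radius of \pminsr.

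Our privacy lower bound uses group privacy and counting, as packing arguments do~\cite{HT}. Fan and Zou~\cite{FZ} use a related witness-hiding argument for explicit densest subgraphs. They erase the edges at the witness node. A decoder would notice that change, so we need graphs in which a few \emph{distant} edges are decisive. High-girth graphs are a classical source of locality lower bounds~\cite{Linial}. Locality has been studied, without a private message, for covering problems~\cite{KMW}, density~\cite{CHR} and Laplacian eigenvalues~\cite{MdV}.

Several other ingredients have known sources. Our endemic profile is a piecewise linear analogue of the mean-field SIS equilibrium~\cite{LY}, and its monotonicity is a standard lattice phenomenon~\cite{Topkis}. Removing nodes at geometrically decreasing thresholds follows Parnas and Ron~\cite{PR}. The Chebyshev estimate is the method of Carne~\cite{Carne}. Recovering a root value from a very noisy boundary resembles robust reconstruction on trees~\cite{JM}. Tuning an eigenvalue with caterpillars follows Shearer~\cite{Shearer}.

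\section{Preliminaries}

Graphs are simple and undirected, on a public set $V$ of $n\ge3$ nodes. Two graphs are \emph{neighbors} if they differ in one edge.

\begin{definition}
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal M(G)\in\mathcal O]\le e^\epsilon\Pr[\mathcal M(G')\in\mathcal O]+\delta$ for all neighbors $G,G'$ and all events $\mathcal O$.
\end{definition}

We write $A_G$, or $A$, for the adjacency matrix, $\rho(G)$ for its largest eigenvalue, and $B_G(u,R)$ for the set of nodes within distance $R$ of $u$. The norm $\|\cdot\|$ is Euclidean or spectral. Inequalities and minima of vectors are coordinatewise, and $a_+=\max\{a,0\}$. Appendix~\ref{ap:background} states the standard results that we use.

\subsection{Problem Formulations}

For a target $\tau$, let $\OPT=\OPT(G)=\min\{|S|:\rho(G-S)\le\tau\}$.

\begin{definition}[Accuracy for \pminsr]
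A procedure that selects $S\subseteq V$ is \emph{$(\alpha,\tau')$-accurate} if on every graph, with probability at least $2/3$, both $|S|\le\alpha(\OPT+1)$ and $\rho(G-S)\le\tau'$.
\end{definition}

The term $+1$ only strengthens the lower bounds. Our algorithms do not need it.

\subsection{Local Decoding}

The \emph{$r$-view} of a node $v$ is the set of edges that have an endpoint at distance less than $r$ from $v$. Thus the $0$-view is empty, and the $1$-view lists the contacts of $v$.

\begin{definition}[$r$-hop scheme]
An \emph{$(\epsilon,\delta)$-private $r$-hop scheme} consists of an $(\epsilon,\delta)$-DP curator, who publishes a message $\pi$, and a decoder, which determines whether $v\in S$ from $v$, $\pi$ and the $r$-view of $v$.
\end{definition}

Any random coins of the decoder can be included in $\pi$. Explicit solutions are $0$-hop schemes. The definition of an implicit solution in~\cite{NSVVW} sets no radius, but the decoder given there for \pmaxdeg{} uses two hops, and the one for sums of neighbors' degrees uses three. Our lower bounds hold in the following more permissive model.

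\begin{definition}[$r$-hop joint privacy]
A mechanism that selects $S\subseteq V$ is \emph{$r$-hop jointly $(\epsilon,\delta)$-private} if the following holds for all neighbors $G,G'$. Let $W$ be the set of nodes at distance at least $r$ from both endpoints of the edge in which they differ. Then $\Pr_G[S\cap W\in\mathcal O]\le e^\epsilon\Pr_{G'}[S\cap W\in\mathcal O]+\delta$ for all events $\mathcal O$.
\end{definition}

The set $W$ and the $r$-views of its nodes are the same in $G$ and $G'$. By post-processing, every private $r$-hop scheme is therefore $r$-hop jointly private.

\section{\pminsr{} with Local Decoding}\label{sec:upper}

In this section $\tau\ge1$, $\eta,\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. We assume $\tau<n$, since otherwise $S=\emptyset$ works. Put
\[
\Lambda=\frac{\ln(n/\delta)}{\epsilon\eta},\qquad \gamma=\frac{\eta\tau}{4},\qquad \lambda_j=\tau+j\gamma\quad(1\le j\le4).
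\]

\begin{theorem}\label{thm:upper}
There are $(\epsilon,\delta)$-private $r$-hop schemes that, on every graph and with probability at least $1-1/n$, select a set $S$ with $\rho(G-S)\le(1+\eta)\tau$ and $|S|\le\alpha\cdot\OPT$, for each of the following choices:
\begin{enumerate}
\item[(a)] $r=O(\eta^{-1/2}\log\Lambda)$ and $\alpha=\Lambda^{O(1)}$;
\item[(b)] $r=O(\eta^{-1}\log\Lambda)$ and $\alpha=O\big(\log(n\Lambda)+\tau^2\eta^{-3}\log(2/\eta)\big)$.
\end{enumerate}
The implied constants are absolute. The curator and decoders run in time polynomial in $n$ and $\Lambda$, given samples from the noise distributions.
\end{theorem}

\subsection{The Endemic Profile}

For $\lambda>0$, call $x\in[0,1]^{V(G)}$ a \emph{$\lambda$-subsolution} if $\lambda x\le Ax$. One can think of $x$ as infection levels that sustain themselves at recovery rate $\lambda$. The coordinatewise supremum of all subsolutions is again a subsolution. We call it the \emph{endemic profile} $x^\lambda(G)$, and define
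\[
y^\lambda(G)=Ax^\lambda-\lambda x^\lambda,\qquad
\Phi_\lambda(G)=\max_{z\in[0,1]^{V(G)}}z^\top(A-\lambda I)z .
\]

\begin{lemma}\label{lem:profile}
Write $x=x^\lambda(G)$ and $y=y^\lambda(G)$.
\begin{enumerate}
\item[(a)] $x=\min\{1,Ax/\lambda\}$ and $y=(Ax-\lambda)_+$. Both vectors can only decrease when nodes or edges are removed, and $x$ is nonincreasing in $\lambda$.
\item[(b)] If $\rho(G)\ge\lambda$, then $x_u=1$ for some $u$. In all cases, $\rho(G)\le\lambda+\|y\|_\infty$.
\item[(c)] $\|y\|_1=\Phi_\lambda(G)$.
\item[(d)] If $\lambda=\tau$, then $\|y\|_1\le(\tau+2\|y\|_\infty)\OPT(G)$.
\end{enumerate}
\end{lemma}

The profile itself is unstable. On a connected $\lambda$-regular graph it is all ones, and after one edge is deleted it is all zeros. Averaging over $\lambda$ removes the instability. Let $N=\lceil\gamma n\rceil$ and
\[
\bar x(G)=\frac1N\sum_{i=1}^N x^{\tau+i\gamma/N}(G)\ \ge\ x^{\lambda_1}(G).
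\]

\begin{lemma}\label{lem:sens}
The vector $y^\tau$ has $\ell_1$-sensitivity at most $2$. The vector $\bar x$ has $\ell_2$-sensitivity at most $\sqrt{3/\gamma}$, and $\|\bar x(G)\|^2\le\Phi_\tau(G)/\gamma$.
\end{lemma}

\subsection{The Curator: Algorithm and Analysis}

The curator first removes some nodes explicitly, which gives a crude bound on the spectral radius. It then publishes the averaged profile of the remaining graph, with noise.

\begin{algorithm}[h]
\caption{Curator}\label{alg:curator}
\begin{algorithmic}[1]
\STATE \textbf{Input:} graph $G$, parameters $\tau,\eta,\epsilon,\delta$
\STATE $J\gets\lceil\log_2n\rceil$, \ $\nu\gets16J\ln n/\epsilon$, \ $Y\gets\max\{\tau,2\nu\}$, \ $\sigma\gets(5/\epsilon)\sqrt{\ln(2/\delta)/\gamma}$, \ $S_0\gets\emptyset$
\FOR{$j=J-1$ down to $0$}
\STATE $y\gets y^\tau(G-S_0)$
\STATE Add to $S_0$ every remaining node $v$ with $y_v+\mathrm{Lap}(4J/\epsilon)\ge2^jY$, using fresh noise for each test
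\ENDFOR
\STATE $G_1\gets G-S_0$, \ $p\gets\bar x(G_1)+Z$ with $Z\sim\mathcal N(0,\sigma^2I)$
\STATE \textbf{Output:} $\pi=(S_0,p)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:curator}
Algorithm~\ref{alg:curator} is $(\epsilon,\delta)$-DP. With probability at least $1-n^{-2}$ over the Laplace noise,
\begin{equation}\label{eq:good}
|S_0|\le14J\cdot\OPT,\qquad \rho(G_1)\le3Y,\qquad \|\bar x(G_1)\|^2\le(4Y/\gamma)\,\OPT .
\end{equation}
\end{lemma}

\subsection{The Decoder: Algorithm and Analysis}

It would suffice to remove the nodes with $\bar x_u=1$, but $p_u$ is too noisy to identify them. The decoder uses a dichotomy. If a ball has large spectral radius, its nodes can see this without help. If it has small spectral radius, then independent noise placed on its boundary has exponentially little effect on its center. A true endemic level on the boundary still reaches the center, because it sustains itself.

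Let $T_k$ be the Chebyshev polynomial of degree $k$, and put
\[
\kappa=6/\eta,\qquad \omega=1+\kappa\sigma,\qquad M=1+\omega\sqrt{2\ln(4n\kappa\omega)} .
\]
Let $R\ge2$ be the least integer with $T_{R-1}(\lambda_2/\lambda_1)\ge12\omega\sqrt{\ln n}$. The quantities $\omega$, $M$ and $Y/\gamma$ are all $\Lambda^{O(1)}$. Since $\lambda_2/\lambda_1\ge1+\eta/5$, we have $R=O(\eta^{-1/2}\log\Lambda)$.

\begin{algorithm}[h]
\caption{Decoder}\label{alg:decoder}
\begin{algorithmic}[1]
\STATE \textbf{Input:} message $(S_0,p)$ and local views of $G_1=G-S_0$
\STATE $S_1\gets\{v\in V(G_1): x^{\lambda_1}(G_1[B_{G_1}(v,2R)])_v=1\}$, \ $G_2\gets G_1-S_1$
\FOR{each node $u$ of $G_2$}
\STATE $\Omega\gets B_{G_2}(u,R-1)$, \ $\partial\gets B_{G_2}(u,R)\setminus\Omega$
\STATE Find $f$ on $\Omega\cup\partial$ with $f=p$ on $\partial$ and $f_v=\min\{M,(A_{G_2}f)_v/\lambda_2\}$ for $v\in\Omega$
\STATE Put $u$ in $S_2$ if $f_u\ge1/2$
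\ENDFOR
\STATE \textbf{Output:} $S=S_0\cup S_1\cup S_2$
\end{algorithmic}
\end{algorithm}

The cap $M$ is high enough that it rarely truncates the noise, so it does not destroy the signal. It is also low enough that the nodes of an optimal solution cannot trigger too many others.

\begin{lemma}\label{lem:decoder}
The vector $f$ in Algorithm~\ref{alg:decoder} exists and is unique, and the decoder uses $3R+1$ hops. Given~\eqref{eq:good}, with probability at least $1-2n^{-3}$ over $Z$, the set $T=S_1\cup S_2$ satisfies $\rho(G_1-T)<\lambda_2$ and $|T|\le\alpha_0\OPT$. Here $\alpha_0=\Lambda^{O(1)}$ depends only on the public parameters.
\end{lemma}

\textbf{Improving the ratio.} For Theorem~\ref{thm:upper}(b), the set $T$ is not removed. It is used to seed a short deterministic simulation of the epidemic, and only nodes at which the infection persists are removed. This step needs no further message.

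\begin{lemma}\label{lem:refine}
Suppose that $\rho(G_1)\le3Y$, $\rho(G_1-T)\le\lambda_2$ and $|T|\le\alpha_0\OPT$, and that each node knows whether it is in $T$. With $O(\eta^{-1}\log\Lambda)$ further hops, the nodes can select a set $S'$ with $\rho(G_1-S')\le\lambda_4$ and $|S'|=O(\log\Lambda+\tau^2\eta^{-3}\log(2/\eta))\cdot\OPT$.
\end{lemma}

\section{Lower Bounds}\label{sec:lower}

In this section $n$ exceeds an absolute constant, $0\le\epsilon\le1$, $0\le\delta\le1/n$, and
\[
L=\min\{\ln n/\epsilon,\ n^{1/50}\}.
\]
The case $\epsilon=\delta=0$, where $L=n^{1/50}$, includes local algorithms with shared randomness and no curator.

\begin{definition}
A graph $H$ is an \emph{$(r,m)$-obstruction} if for every node $v$ there is a set $F_v$ of at most $m$ edges such that $\rho(H-F_v)\le\tau$ and all endpoints of these edges are at distance at least $r$ from $v$ in $H$.
\end{definition}

If $\rho(H)$ is large, someone in $H$ must be vaccinated. But each node's view is consistent with a graph that needs no vaccines, and privacy hides the difference.

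\begin{lemma}\label{lem:hiding}
Let $H$ be an $(r,m)$-obstruction with at most $n^{1/8}$ nodes and $m\le L/8$. Then no $r$-hop jointly $(\epsilon,\delta)$-private mechanism is $(n^{1/4},\tau')$-accurate for any $\tau'<\rho(H)$.
\end{lemma}

\subsection{Bound via High Girth}

A $d$-regular graph has spectral radius $d$. If its girth is large, every view is a tree, whose spectral radius is at most $2\sqrt{d-1}$.

\begin{theorem}\label{thm:quadratic}
Let $\tau\ge4$ and $r\ge1$ satisfy $\tau^{4r+2}\le L/8$. Then no $r$-hop jointly $(\epsilon,\delta)$-private mechanism is $(n^{1/4},\tau^2/4)$-accurate.
\end{theorem}

This is optimal up to the factor four. A graph with spectral radius at most $\tau$ has maximum degree at most $\lfloor\tau^2\rfloor$. Hence the two-hop \pmaxdeg{} algorithm of~\cite{NSVVW}, with this degree target and $\epsilon,\delta>0$, removes $O(\log n\log(1/\delta)/\epsilon)\cdot\OPT$ nodes with high probability. It leaves spectral radius at most $\tau^2$.

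\subsection{Bound via Long Paths}

To capture the dependence on $\eta$, we stretch each edge of a high-girth cubic graph into a thick path of length about $\eta^{-1/2}$, and replace each branching node by a small clique. Pendant trees make the graph slightly supercritical, and they put enough eigenvector weight on the cliques. Deleting only the edges inside distant cliques then restores the target. The number of these edges does not grow with the length of the paths.

\begin{lemma}\label{lem:paths}
Let $\tau\ge16$ be real, and let $\ell\ge2$ and $k\ge1$ be integers. There is a $\big(k\ell,\ 4^{k+1}(2+\tau/\ell^2)^2\big)$-obstruction $H$ with $O(4^k\tau^3\ell\log\ell)$ nodes and $\rho(H)>\big(1+(170\ell)^{-2}\big)\tau$.
\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $16\le\tau\le n^{1/50}$ and $n^{-1/50}\le\eta\le10^{-6}$. Every $r$-hop jointly $(\epsilon,\delta)$-private mechanism that is $(n^{1/4},(1+\eta)\tau)$-accurate has
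\[
r\ \ge\ \frac{c}{\sqrt\eta}\,\ln\frac{cL}{(1+\eta\tau)^2}.
\]
\end{theorem}

For fixed $\tau\ge16$, taking $\eta=n^{-1/50}$ shows that meeting the target exactly requires $\Omega(n^{1/100})$ hops. Taking $\epsilon=0$ gives $r=\Omega(\eta^{-1/2}\log n)$ without a curator. Combining Theorem~\ref{thm:upper}(b) with Theorem~\ref{thm:quadratic}, and Theorem~\ref{thm:upper}(a) with Theorem~\ref{thm:lower}, gives the two parts of the following result.

\begin{corollary}\label{cor:tight}
Fix $\epsilon\in(0,1]$ and $a\ge1$, and let $\delta=n^{-a}$. Let $r^*$ be the least $r$ for which an $(\epsilon,\delta)$-private, $(\alpha,(1+\eta)\tau)$-accurate $r$-hop scheme exists. For a sufficiently large constant $C$, depending only on the fixed parameters:
\begin{enumerate}
\item[(i)] If $\tau>4$ and $0<\eta\le\min\{1,\tau/4-1\}$ are fixed and $C\ln n\le\alpha\le n^{1/4}$, then $r^*=\Theta(\log\log n)$.
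\item[(ii)] If $\tau\ge16$, $1/\ln n\le\eta\le10^{-6}$, $\eta\tau\le(\ln n)^{1/3}$ and $(\ln n)^C\le\alpha\le n^{1/4}$, then $r^*=\Theta(\eta^{-1/2}\log\log n)$.
\end{enumerate}
The same holds for $r$-hop jointly private mechanisms.
\end{corollary}

\section{Conclusion}

Implicit solutions behave very differently for the two objectives of~\cite{NSVVW}. Two hops meet a degree target exactly. For a fixed spectral target $\tau>4$, the best guarantee is quadratic in $\tau$ until the radius reaches order $\log\log n$, at which point $(1+\eta)\tau$ becomes possible. On networks of bounded degree, such a view contains polylogarithmically many people.

These results are asymptotic, and we have not optimized the constants. Our algorithms need $\delta>0$, while the lower bounds also cover pure privacy. We leave open the pure case, whether ratio $O(\log n)$ is compatible with the optimal dependence on $\eta$, and the exact tradeoff outside the ranges of Corollary~\ref{cor:tight}.

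\begin{thebibliography}{99}\small
\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{Carne} T.~K. Carne. A transmutation formula for Markov chains. \emph{Bull. Sci. Math.}, 109, 1985.
\bibitem{CHR} A.~B. Christiansen, I.~van der Hoog and E.~Rotenberg. Local density and its distributed approximation. arXiv:2411.12694.
\bibitem{DL} L.~Dhulipala and G.~Z. Li. Fine-grained privacy guarantees for coverage problems. arXiv:2403.03337.
\bibitem{DR} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 9, 2014.
\bibitem{ES} P.~Erd\H{o}s and H.~Sachs. Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl. \emph{Wiss. Z. Univ. Halle}, 12, 1963.
\bibitem{FLPXZ} C.~Fan, J.~Liu, P.~Peng, H.~Xu and Z.~Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846.
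\bibitem{FZ} C.~Fan and Z.~Zou. The hardness of private release via witness recovery. arXiv:2612.44335.
\bibitem{GMT} A.~Ganesh, L.~Massouli\'e and D.~Towsley. The effect of network topology on the spread of epidemics. In \emph{INFOCOM}, 2005.
\bibitem{Gupta} A.~Gupta, K.~Ligett, F.~McSherry, A.~Roth and K.~Talwar. Differentially private combinatorial optimization. In \emph{SODA}, 2010.
\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.
\bibitem{Hsu} J.~Hsu, Z.~Huang, A.~Roth, T.~Roughgarden and Z.~S. Wu. Private matchings and allocations. In \emph{STOC}, 2014.
\bibitem{JM} S.~Janson and E.~Mossel. Robust reconstruction on trees is determined by the second eigenvalue. \emph{Ann. Probab.}, 32, 2004.
\bibitem{KKM} P.~Kamath, R.~Kumar and P.~Manurangsi. Differential privacy meets fixed parameter tractability: algorithms and lower bounds. arXiv:2609.12508.
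\bibitem{Kearns} M.~Kearns, M.~Pai, A.~Roth and J.~Ullman. Mechanism design in large games: incentives and privacy. In \emph{ITCS}, 2014.
\bibitem{KMW} F.~Kuhn, T.~Moscibroda and R.~Wattenhofer. Local computation: lower and upper bounds. \emph{J. ACM}, 63, 2016.
\bibitem{LY} A.~Lajmanovich and J.~A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. \emph{Math. Biosci.}, 28, 1976.
\bibitem{Linial} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 21, 1992.
\bibitem{MdV} Y.~Maus and T.~de Vos. Distributed sparsest cut via eigenvalue estimation. arXiv:2508.19898.
\bibitem{NSVVW} D.~Nguyen, A.~Srinivasan, R.~Valieva, A.~Vullikanti and J.~Wu. Controlling the spread of epidemics on networks with differential privacy. arXiv:2506.00745, 2025.
\bibitem{PR} M.~Parnas and D.~Ron. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. \emph{Theoret. Comput. Sci.}, 381, 2007.
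\bibitem{Prakash} B.~A. Prakash, D.~Chakrabarti, N.~C. Valler, M.~Faloutsos and C.~Faloutsos. Threshold conditions for arbitrary cascade models on arbitrary networks. \emph{Knowl. Inf. Syst.}, 33, 2012.
\bibitem{Saha} S.~Saha, A.~Adiga, B.~A. Prakash and A.~Vullikanti. Approximation algorithms for reducing the spectral radius to control epidemic spread. In \emph{SDM}, 2015.
\bibitem{Shearer} J.~B. Shearer. On the distribution of the maximum eigenvalue of graphs. \emph{Linear Algebra Appl.}, 114/115, 1989.
\bibitem{Topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26, 1978.
\end{thebibliography}

\appendix

\section{Background}\label{ap:background}

\textbf{Privacy}~\cite{DR}. Adding independent $\mathrm{Lap}(b/\epsilon)$ noise to a vector of $\ell_1$-sensitivity $b$ is $(\epsilon,0)$-DP. For $\epsilon<1$, adding $\mathcal N(0,\sigma^2I)$ to a vector of $\ell_2$-sensitivity $b$ is $(\epsilon,\delta)$-DP if $\sigma>b\sqrt{2\ln(1.25/\delta)}/\epsilon$. Privacy parameters add under adaptive composition. Chaining the privacy inequality over at most $m$ edge changes gives $\Pr_G[\mathcal O]\le e^{m\epsilon}(\Pr_{G'}[\mathcal O]+m\delta)$.

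\smallskip\noindent
\textbf{Gaussian concentration}~\cite[Theorem 5.6]{BLM}. If $Z\sim\mathcal N(0,\sigma^2I)$ and $F$ is $b$-Lipschitz in $\ell_2$, then $\Pr[F(Z)-\E F(Z)\ge t]\le e^{-t^2/(2b^2\sigma^2)}$ for $t>0$.

\smallskip\noindent
\textbf{Spectral facts.} The spectral radius is monotone under taking subgraphs and has a nonnegative eigenvector. For an irreducible nonnegative matrix, this eigenvector is positive and unique up to scale. A graph with maximum degree $\Delta$ has $\sqrt\Delta\le\rho\le\Delta$. A forest with degrees at most $d$, where $d\ge2$, has $\rho\le2\sqrt{d-1}$. If $Ax\le\lambda x$ for a positive vector $x$, then $\rho\le\lambda$. For $\lambda>\rho$, the matrix $(\lambda I-A)^{-1}=\sum_{i\ge0}\lambda^{-i-1}A^i$ is nonnegative, and its entries can only decrease on passing to a subgraph.

\smallskip\noindent
\textbf{Chebyshev polynomials.} We have $|T_k|\le1$ on $[-1,1]$, and $T_k(1+a)\ge\frac12(1+\sqrt{2a})^k$ for $a\ge0$.

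\smallskip\noindent
\textbf{High girth}~\cite{ES}. For all $d,g\ge3$, there is a connected $d$-regular graph with girth at least $g$ and at most $4(d-1)^{g-1}$ nodes.

\section{\pminsr{} with Local Decoding}

\subsection{The Endemic Profile}

\begin{proof}[Proof of Lemma~\ref{lem:profile}]
(a) Let $x'=\min\{1,Ax/\lambda\}$. Then $x'\ge x$ and $\lambda x'\le Ax\le Ax'$. So $x'$ is a subsolution, and $x'=x$. If $x_v<1$, then $y_v=0$ and $(Ax)_v<\lambda$. If $x_v=1$, then $y_v=(Ax)_v-\lambda\ge0$. Hence $y=(Ax-\lambda)_+$. A subsolution of a subgraph, extended by zeros, is a subsolution of the whole graph, and it remains one when $\lambda$ decreases. This gives the monotonicity of $x$, and then that of $y$.

(b) Suppose $\rho(G)\ge\lambda$. Take a nonnegative top eigenvector $z$ whose largest entry is $z_u=1$. It is a subsolution, so $z\le x$ and $x_u=1$. Also $\rho(G)=(Az)_u\le(Ax)_u=\lambda+y_u$. If $\rho(G)<\lambda$, there is nothing to prove.

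(c) Let $Q(z)=z^\top(A-\lambda I)z$, and let $z$ maximize $Q$ on the cube. Optimizing one coordinate at a time shows that $z=\min\{1,Az/\lambda\}$. Every vector with this property is a subsolution and satisfies $Q(z)=\|(Az-\lambda)_+\|_1$. Since $z\le x$, we get $Q(z)\le\|y\|_1=Q(x)$.

(d) Let $S^*$ be optimal. Write $x=a+b$, with $a$ supported on $S^*$ and $b$ on its complement. Then $Q(b)\le0$ and $-Q(a)\le\tau|S^*|$. Therefore
\[
\|y\|_1=Q(x)=Q(b)+2a^\top y-Q(a)\le(2\|y\|_\infty+\tau)|S^*|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
Let $G'$ be $G$ plus one edge, and use primes for its quantities. By definition, $0\le\Phi'_\lambda-\Phi_\lambda\le2$. Since $y'\ge y$, Lemma~\ref{lem:profile}(c) gives $\|y'-y\|_1=\Phi'_\tau-\Phi_\tau\le2$.

Let $h=\gamma/N\le1/n$, $\mu_i=\tau+ih$ and $x_i=x^{\mu_i}(G)$. The vector $x_i$ attains $\Phi_{\mu_i}$. Evaluating each of two consecutive quadratic forms at the maximizer of the other gives
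\[
h\|x_i\|^2\le\Phi_{\mu_{i-1}}-\Phi_{\mu_i}\le h\|x_{i-1}\|^2 .
\]
Sum over $i$ and use $h\|x_0\|^2\le1$:
\begin{equation}\label{eq:telescope}
\Phi_\tau-\Phi_{\lambda_1}-1\ \le\ h\sum_{i=1}^N\|x_i\|^2\ \le\ \Phi_\tau-\Phi_{\lambda_1}.
\end{equation}
As $\Phi_{\lambda_1}\ge0$, convexity gives $\|\bar x\|^2\le\Phi_\tau/\gamma$. Next, $x_i'\ge x_i\ge0$ implies $\|x_i'-x_i\|^2\le\|x_i'\|^2-\|x_i\|^2$. By convexity, and by~\eqref{eq:telescope} for both graphs,
\[
\|\bar x'-\bar x\|^2\le\frac h\gamma\sum_{i=1}^N\big(\|x_i'\|^2-\|x_i\|^2\big)
\le\frac{(\Phi'_\tau-\Phi_\tau)-(\Phi'_{\lambda_1}-\Phi_{\lambda_1})+1}{\gamma}\le\frac3\gamma.\qedhere
\]
\end{proof}

\subsection{The Curator}

\begin{proof}[Proof of Lemma~\ref{lem:curator}]
Given the sets removed in earlier rounds, the residual graphs of two neighbors are equal or are neighbors. By Lemma~\ref{lem:sens}, each round is $(\epsilon/(2J),0)$-DP and the release of $p$ is $(\epsilon/2,\delta)$-DP. Composition proves privacy.

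Each of the at most $nJ\le n^2$ Laplace variables exceeds $\nu$ in absolute value with probability $n^{-4}$. Assume that none does. After round $j$, monotonicity of $y$ gives $\|y\|_\infty\le2^jY+\nu\le\frac32\,2^jY$. So $\|y\|_\infty\le3\cdot2^jY$ at the start of round $j$. For the first round, this follows from $\|y\|_\infty\le n$.

A node removed in round $j$ has $y_v\ge2^{j-1}Y$. The optimum of a subgraph is at most $\OPT$. By Lemma~\ref{lem:profile}(d), the round therefore removes at most
\[
\frac{\tau+6\cdot2^jY}{2^{j-1}Y}\,\OPT\le14\,\OPT
\]
nodes. At the end $\|y^\tau(G_1)\|_\infty\le\frac32Y$, so Lemma~\ref{lem:profile} gives $\rho(G_1)\le3Y$ and $\Phi_\tau(G_1)\le4Y\cdot\OPT$. Lemma~\ref{lem:sens} gives the bound on $\bar x(G_1)$.
\end{proof}

\subsection{The Decoder}

\begin{proof}[Proof of Lemma~\ref{lem:decoder}]
Membership in $S_1$ depends on $S_0$ and a $(2R+1)$-view. Node $u$ needs it only for nodes within distance $R$, so $3R+1$ hops suffice. Fix $S_0$ and write $\bar x=\bar x(G_1)$. Note that $G_2$ does not depend on $Z$. Every $v\in S_1$ has $\bar x_v=1$ by monotonicity, so
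\begin{equation}\label{eq:S1}
|S_1|\le\|\bar x\|^2 .
\end{equation}

\emph{Step 1: balls are subcritical.}
Fix a node $u$ of $G_2$ and let $H=G_2[\Omega\cup\partial]$. Suppose $\rho(H)\ge\lambda_1$. Then some node $v$ of $H$ has $x^{\lambda_1}(H)_v=1$. Since $H$ is a subgraph of $G_1[B_{G_1}(v,2R)]$, this puts $v$ in $S_1$, a contradiction. Hence $\rho(H)<\lambda_1$.

Write $A=A_{G_2}$. Its blocks $A_\Omega$ and $A_{\Omega\partial}$ have norm at most $\lambda_1$, and all neighbors of $\Omega$ lie in $\Omega\cup\partial$. The map that defines $f$ on $\Omega$ is thus an $\ell_2$-contraction with factor $\lambda_1/\lambda_2$. So $f$ exists and is unique.

\emph{Step 2: the boundary has little influence on the center.}
Let
\[
P=(\lambda_2I-A_\Omega)^{-1}A_{\Omega\partial}\ge0,
\]
with rows $P_v$. Then $\|P_v\|\le\lambda_1/\gamma\le\kappa$ for all $v\in\Omega$. Put $X_v=(Af)_v/\lambda_2$. For two boundary vectors $p,p'$ we have, on $\Omega$,
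\[
\lambda_2|f-f'|\le\lambda_2|X-X'|\le A_\Omega|f-f'|+A_{\Omega\partial}|p-p'| .
\]
The inverse of $\lambda_2I-A_\Omega$ is nonnegative, so $|f-f'|\le P|p-p'|$. Substituting this back gives $|X-X'|\le P|p-p'|$. Thus both $f_v$ and $X_v$ are $\|P_v\|$-Lipschitz functions of $Z$.

For the center, let $k=R-1$ and write
\[
\frac1{\lambda_2-t}=q(t)+\frac{T_k(t/\lambda_1)}{T_k(\lambda_2/\lambda_1)}\cdot\frac1{\lambda_2-t},
\]
where $q$ is a polynomial of degree $k-1=R-2$. Row $u$ of $q(A_\Omega)A_{\Omega\partial}$ vanishes, because $\partial$ is at distance $R$ from $u$. Also $\|T_k(A_\Omega/\lambda_1)\|\le1$. Hence $\|P_u\|\le\kappa/T_k(\lambda_2/\lambda_1)$, and the choice of $R$ gives
\begin{equation}\label{eq:center}
\sigma\|P_u\|\le\frac1{12\sqrt{\ln n}} .
\end{equation}
So a $\|P_u\|$-Lipschitz function of $Z$ deviates from its mean by $1/4$ in a given direction with probability at most $n^{-4}$.

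\emph{Step 3: endemic nodes are selected.}
Let $z=x^{\lambda_2}(G_2)\le\bar x$ and $m=\E f$. For $v\in\Omega$, put $W=X_v-\E X_v$ and $\mu=\min\{1,\E X_v\}$. Then
\[
f_v\ge\min\{M,\mu+W\}\ge\mu+W-\big(W-(M-1)\big)_+ .
\]
Since $\kappa\sigma\le\omega\le M-1$, Gaussian concentration gives
\[
\E\big(W-(M-1)\big)_+\le\int_{M-1}^\infty e^{-t^2/(2\omega^2)}\,dt\le\omega e^{-(M-1)^2/(2\omega^2)}=\frac1{4n\kappa}.
\]
Therefore $m_v\ge\min\{1,(Am)_v/\lambda_2\}-1/(4n\kappa)$ on $\Omega$, while $z_v=\min\{1,(Az)_v/\lambda_2\}$.

Let $d=(z-m)_+$ on $\Omega\cup\partial$. It vanishes on $\partial$, where $m=\bar x$. On $\Omega$ it satisfies $d\le A_\Omega d/\lambda_2+1/(4n\kappa)$. Taking norms and using $\lambda_2/\gamma\le\kappa$, we get
\[
\|d\|\le\frac{\lambda_2}{\gamma}\cdot\frac{\sqrt n}{4n\kappa}\le\frac14 .
\]
So $z_u=1$ implies $\E f_u\ge3/4$. By~\eqref{eq:center} and a union bound, with probability at least $1-n^{-3}$ every node with $z_u=1$ is in $S_2$. In that case $x^{\lambda_2}(G_2-S_2)$ has no entry equal to one, and Lemma~\ref{lem:profile}(b) gives $\rho(G_2-S_2)<\lambda_2$.

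\emph{Step 4: few nodes are selected.}
Fix $S^*\subseteq V(G_1)$, independently of $Z$, with $|S^*|\le\OPT$ and $\rho(G_1-S^*)\le\tau$. Let $b\ge0$ be the restriction of $A_{G_1}(M\one_{S^*}+\bar x)$ to $V(G_1)\setminus S^*$, and let
\[
w=(\lambda_2I-A_{G_1-S^*})^{-1}b .
\]
This vector does not depend on $u$ or on $Z$. By~\eqref{eq:good},
\[
\|w\|\le\frac{3Y}{2\gamma}\Big(M+2\sqrt{Y/\gamma}\Big)\sqrt{\OPT}.
\]
Let $u\notin S^*$ be a node of $G_2$, and put $\Omega'=\Omega\setminus S^*$. We have $\lambda_2f\le Af$ on $\Omega'$, and $f\le M$ on $\Omega\cap S^*$. Hence
\[
(\lambda_2I-A_{\Omega'})f|_{\Omega'}\le b|_{\Omega'}+A_{\Omega'\partial}Z|_\partial .
\]
Let $P'=(\lambda_2I-A_{\Omega'})^{-1}A_{\Omega'\partial}$. The graph on $\Omega'$ is a subgraph of both $G_1-S^*$ and $G_2[\Omega]$. Entrywise monotonicity of the inverse therefore gives
\[
f_u\le w_u+P'_uZ|_\partial\qquad\text{and}\qquad 0\le P'_u\le P_u .
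\]
By~\eqref{eq:center}, with probability at least $1-n^{-3}$ the noise term is at most $1/4$ for all such $u$. Then every $u\in S_2\setminus S^*$ has $w_u\ge1/4$, so $|S_2|\le\OPT+16\|w\|^2$. Together with~\eqref{eq:S1}, this gives $|T|\le\alpha_0\OPT$ for
\[
\alpha_0=1+4Y/\gamma+36(Y/\gamma)^2\big(M+2\sqrt{Y/\gamma}\big)^2=\Lambda^{O(1)}.\qedhere
\]
\end{proof}

\subsection{Improving the Ratio}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Let $S^*$ be as in Step 4. The degrees of $G_1$ are at most $9Y^2$, and those of $G_1-S^*$ are at most $\tau^2$.

\emph{Degree reduction.}
For $j=\lceil\log_2(9Y^2/\tau^2)\rceil,\dots,1$, remove all nodes whose current degree exceeds $2^j\tau^2$. At the start of round $j$, all degrees are at most $2^{j+1}\tau^2$. A removed node outside $S^*$ has at least $2^{j-1}\tau^2$ current neighbors in $S^*$. Counting edges at $S^*$ shows that each round removes at most $5\,\OPT$ nodes. There are $O(\log\Lambda)$ rounds, each using one hop. Let $S_3$ be the set of removed nodes. The graph $G_3=G_1-S_3$ has degrees at most $2\tau^2$.

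\emph{Simulation.}
On $G_3$, put $f^0=\one_T$ and $f^{i+1}=\min\{1,A_{G_3}f^i/\lambda_3\}$. Let $i_0=\lceil2\eta^{-1}\ln\alpha_0\rceil$, and let $k$ be the least even integer with $(\lambda_4/\lambda_3)^k\ge8/\eta$. Then $k=O(\eta^{-1}\log(2/\eta))$. Let $S_4$ contain the nodes $v$ with $f^i_v=1$ for some $i_0\le i<i_0+k$, and output $S'=S_3\cup S_4$. The total number of hops is $O(\eta^{-1}\log\Lambda)$.

\emph{Cost.}
Split both $f^i$ and $f^{i+1}$ into their parts on and off $S^*$. The parts on $S^*$ have norm at most $\sqrt{\OPT}$, and $\|A_{G_3}\|\le2\tau^2$. So
\[
\|f^{i+1}\|\le\frac{\tau}{\lambda_3}\|f^i\|+(1+2\tau)\sqrt{\OPT}\le\Big(1-\frac\eta3\Big)\|f^i\|+3\tau\sqrt{\OPT}.
\]
Since $\|f^0\|^2\le\alpha_0\OPT$, we get $\|f^i\|\le(10\tau/\eta)\sqrt{\OPT}$ for $i\ge i_0$. Hence $|S_4|\le100k\tau^2\eta^{-2}\OPT$.

\emph{Spectral radius.}
Suppose that $H=G_3-S_4$ has $\rho=\rho(H)>\lambda_4$. Let $z$ be a nonnegative unit top eigenvector, let $z_T$ be its part on $T$, and put $a=\|z_T\|^2$. Then
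\[
\rho=z^\top A_Hz\le2z_T^\top A_Hz+(z-z_T)^\top A_H(z-z_T)\le2\rho a+\lambda_2 ,
\]
so $a\ge(1-\lambda_2/\lambda_4)/2\ge\eta/8$. Let $U=A_H/\lambda_3$. As $k$ is even, $U^k$ is positive semidefinite, and
\[
z_T^\top U^kz_T\ge(\rho/\lambda_3)^ka^2\ge a=\|z_T\|^2 .
\]
The principal submatrix of $U^k$ on $T\cap V(H)$ thus has spectral radius at least one. Its top eigenvector gives a nonzero $w\ge0$, supported on $T\cap V(H)$, with $U^kw\ge w$. Scale $w$ so that the largest entry among $w,Uw,\dots,U^{k-1}w$ equals one. By induction on $i$, we have $f^i\ge U^{\,i\bmod k}w$ on $V(H)$. So in any $k$ consecutive steps, some node of $H$ has value one. That node is in $S_4$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both schemes use Algorithm~\ref{alg:curator}. Scheme (a) outputs $S_0\cup T$, and scheme (b) outputs $S_0\cup S'$. Lemmas~\ref{lem:curator}, \ref{lem:decoder} and~\ref{lem:refine} give privacy, radius and accuracy, with failure probability at most $n^{-2}+2n^{-3}\le1/n$.

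Each profile is found by a linear program that maximizes the sum of the coordinates of a subsolution. The average $\bar x$ uses $N\le n^2$ profiles. The vector $f$ is the fixed point of a monotone contraction. It is therefore the greatest vector with the given boundary values that satisfies $f\le M$ and $\lambda_2f\le Af$ on $\Omega$, and it too is found by a linear program.
\end{proof}

\section{Lower Bounds}

\subsection{Obstructions}

\begin{proof}[Proof of Lemma~\ref{lem:hiding}]
Let $H$ have $h\le n^{1/8}$ nodes. We may assume $m\le h^2$. Take $N=\lfloor n/h\rfloor\ge n/(2h)$ disjoint copies $V_1,\dots,V_N$ of $V(H)$ inside $V$, and leave all other nodes isolated. Write $v_i$ for the copy of $v$ in $V_i$.

Choose independent uniform marks $a_1,\dots,a_N\in V(H)$. Let $G^0$ carry the graph $H-F_{a_i}$ on $V_i$, for every $i$. Let $G^i$ be obtained from $G^0$ by restoring all of $H$ on $V_i$. Then $G^i$ does not depend on $a_i$, and $\OPT(G^i)\le h-1$.

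Put $b=n^{1/4}h$, and let $\mathcal O_{i,v}$ be the event that $v_i\in S$ and $|S\setminus V_i|\le b$. An accurate output on $G^i$ must meet $V_i$ and have size at most $b$. So an accurate mechanism satisfies
\[
\sum_{v\in V(H)}\Pr_{G^i}[\mathcal O_{i,v}]\ge\tfrac23 ,
\]
where probabilities include the choice of marks.

Fix all marks except $a_i$. When $a_i=v$, we pass from $G^i$ to $G^0$ by deleting the edges of $F_v$ one at a time. The event $\mathcal O_{i,v}$ depends only on the decisions of $v_i$ and of the nodes outside $V_i$. In every intermediate graph, these nodes are at distance at least $r$ from the deleted edge. So the joint privacy inequality applies at every step. Using $e^{m\epsilon}\le n^{1/8}$ and averaging over the other marks,
\[
\Pr_{G^i}[\mathcal O_{i,v}]\le n^{1/8}\Big(\Pr_{G^0}[\mathcal O_{i,v}\mid a_i=v]+m\delta\Big).
\]
Summing over $v$ gives $\frac23\le n^{1/8}\big(h\Pr_{G^0}[\mathcal O_{i,a_i}]+h^3\delta\big)$.

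In any outcome, at most $b+1$ of the events $\mathcal O_{i,a_i}$ occur. Indeed, if the $i$th occurs, then each other one that occurs contributes a node to $S\setminus V_i$. Averaging over $i$, we obtain
\[
\frac23\le n^{1/8}\Big(\frac{h(b+1)}N+\frac{h^3}n\Big)\le n^{1/8}\cdot\frac{5n^{1/4}h^3}{n}\le5n^{-1/4},
\]
which is false for large $n$.
\end{proof}

\subsection{Bound via High Girth}

\begin{proof}[Proof of Theorem~\ref{thm:quadratic}]
Let $d=\lfloor\tau^2/4\rfloor+1\le\tau^2/2$. Take a $d$-regular graph $H$ with girth at least $2r+1$ and at most $4(d-1)^{2r}$ nodes. It has at most $2d^{2r+1}\le\tau^{4r+2}\le L/8$ edges, and fewer nodes than edges.

The $r$-view of each node $v$ is a tree, so its spectral radius is at most $2\sqrt{d-1}\le\tau$. Let $F_v$ consist of all edges outside this view. This makes $H$ an $(r,L/8)$-obstruction with $\rho(H)=d>\tau^2/4$. Apply Lemma~\ref{lem:hiding}.
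\end{proof}

\subsection{Bound via Long Paths}

We first construct pendant trees that act as loops of prescribed weight.

\begin{lemma}\label{lem:tree}
Let $\tau\ge16$ and $a\in[\tau/2,2\tau]$, and let $j\ge0$ be an integer. There is a tree with root $o$ and at most $(2\tau^2+1)(j+1)$ nodes, together with a positive vector $\psi$ on it, such that
\[
\psi_o=1,\qquad \|\psi\|^2\le4,\qquad (A\psi)_v=\tau\psi_v\ \text{ for } v\ne o,\qquad |(A\psi)_o-a|\le2^{-j}.
\]
\end{lemma}

\begin{proof}
Call $g=(A\psi)_o$ the \emph{gain}. For $j=0$, attach $\lfloor a\tau\rfloor$ leaves with value $1/\tau$ to the root. The gain is within $1/\tau$ of $a$, and $\|\psi\|^2\le3$.

For $j\ge1$, attach $b=\lfloor a\tau\rfloor-2$ such leaves. The remainder $a-b/\tau$ lies in $[2/\tau,3/\tau)$, so it equals $1/(\tau-a')$ for some $a'\in[\tau/2,2\tau/3)$. Take the tree for $(a',j-1)$, with vector $\psi'$ and gain $g'$. Both $\tau-a'$ and $\tau-g'$ are at least $\tau/3-1\ge4$. Join its root to $o$, and give this subtree the values $\psi'/(\tau-g')$.

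The eigenvalue equation holds at the old root because $1+g'/(\tau-g')=\tau/(\tau-g')$. The new gain is $b/\tau+1/(\tau-g')$, which is within $|g'-a'|/16\le2^{-j}$ of $a$. Finally, $\|\psi\|^2\le3+4/16\le4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:paths}]
Put
\[
s=\lfloor\tau/8\rfloor,\qquad t=\lceil s/\ell^2\rceil+1,\qquad
\zeta=\max\Big\{\frac ts,\sqrt{\frac{t}{s\ell}}\Big\},\qquad \theta=\frac{s}{600\ell^2}.
\]
Then $s\ge\tau/12$, $2\le t\le s$ and $\zeta\le1$. Also put $c_0=s^2\zeta^2/\ell$ and $w=s\ell\zeta^2$. Checking the two possible values of $\zeta$, and using $\ell\ge2$ and $t-1\ge s/\ell^2$, gives
\begin{equation}\label{eq:params}
ts\zeta\ge c_0,\qquad t(t-1)\ge c_0,\qquad w\ge t,\qquad w/c_0=\ell^2/s .
\end{equation}

\emph{Construction.}
Let $C$ be a connected cubic graph with girth at least $2k+2$ and $K\le8\cdot4^k$ nodes. Subdivide each edge into a path with $\ell$ edges. Replace each original node by a clique of size $t$, and each subdivision node by an independent set of size $s$. Call these sets \emph{classes}, and join adjacent classes completely. This defines the core $H_0$.

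Let $z$ equal $1$ on the cliques and $\zeta$ on the other classes, and put $q_v=(A_{H_0}z)_v/z_v$. On a clique, $q_v=t-1+3s\zeta\le4s$. Elsewhere $q_v\le2s$, because $t/\zeta\le s$. Hence $0\le q_v\le\tau/2$.

Use Lemma~\ref{lem:tree}, with $j=O(\log\ell)$, to attach to each core node $v$ a tree rooted at $v$ whose gain satisfies
\begin{equation}\label{eq:gain}
\theta\le g_v+q_v-\tau\le2\theta .
\end{equation}
Use identical trees within a class. The resulting graph $H$ has $O(4^k\tau^3\ell\log\ell)$ nodes.

For a vector $x$ on the core, let $\hat x$ be its extension that equals $x_v\psi$ on the tree at $v$. Then $(A_H-\tau I)\hat x$ vanishes off the core, and on the core it equals $(A_{H_0}+\operatorname{diag}(g)-\tau I)x$. The same statement holds after any core edges are deleted.

\emph{The graph is supercritical.}
By~\eqref{eq:gain}, $\hat z^\top(A_H-\tau I)\hat z\ge\theta\|z\|^2$, while $\|\hat z\|^2\le4\|z\|^2$. Therefore
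\[
\rho(H)\ge\tau+\frac\theta4\ge\tau\Big(1+\frac1{28800\,\ell^2}\Big)>\tau\big(1+(170\ell)^{-2}\big).
\]

\emph{The distant edges.}
Every node $v$ of $H$ lies in a class, or in a tree attached to a class. Choose $a_0\in V(C)$ at distance less than $\ell$ from that class in the subdivided graph. Call $a\in V(C)$ \emph{near} if its distance from $a_0$ in $C$ is at most $k$, and \emph{far} otherwise. The near nodes induce a tree.

Let $F=F_v$ consist of all edges inside the cliques of far nodes. Their endpoints are at distance at least $k\ell$ from $v$, and
\[
|F|\le Kt^2/2\le4^{k+1}(2+\tau/\ell^2)^2 .
\]
It remains to prove that $\rho(H-F)\le\tau$.

\emph{Deleting them restores the target.}
The matrix $\Gamma=A_{H_0-F}+\operatorname{diag}(g)$ is nonnegative and irreducible. By symmetry, its positive top eigenvector $x$ is constant on classes. If its eigenvalue is at most $\tau$, then $A_{H-F}\hat x\le\tau\hat x$ and we are done.

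Write $x_u=z_u\varphi_u$, and let $\varphi_a$ be the value of $\varphi$ on the clique of $a\in V(C)$. Define
\[
\mathcal E=\sum_{uu'\in E(H_0)}z_uz_{u'}(\varphi_u-\varphi_{u'})^2,\qquad
\mathcal K=x^\top A_Fx=t(t-1)\sum_{a\text{ far}}\varphi_a^2 .
\]
Expanding the squares gives $\mathcal E=\sum_uq_ux_u^2-x^\top A_{H_0}x$. By~\eqref{eq:gain},
\begin{equation}\label{eq:form}
x^\top(\Gamma-\tau I)x\le2\theta\|x\|^2-\mathcal E-\mathcal K .
\end{equation}

Edges inside cliques contribute nothing to $\mathcal E$. So $\mathcal E=\sum_{e\in E(C)}\mathcal E_e$, where $\mathcal E_e$ comes from the path of classes that replaces $e$. Along this path, the squared differences have weight $ts\zeta$ on the two end steps and $s^2\zeta^2$ on the others. By~\eqref{eq:params}, the reciprocals of these weights sum to at most $3/c_0$. By Cauchy--Schwarz, any two classes $i,i'$ on the path satisfy
\begin{equation}\label{eq:resist}
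(\varphi_i-\varphi_{i'})^2\le3\mathcal E_e/c_0 .
\end{equation}
In particular, an interior class $i$ of $e=ab$ has $\varphi_i^2\le\varphi_a^2+\varphi_b^2+6\mathcal E_e/c_0$. The total of $z_u^2$ is at most $w$ on each clique and on the interior of each path. Hence
\begin{equation}\label{eq:mass}
\|x\|^2\le4w\sum_{a\in V(C)}\varphi_a^2+6w\,\mathcal E/c_0 .
\end{equation}

For a vector $\phi$ on $V(C)$, let $D(\phi)=\sum_{ab\in E(C)}(\phi_a-\phi_b)^2=3\|\phi\|^2-\phi^\top A_C\phi$. Take $\phi=(\varphi_a)_{a\in V(C)}$, and split it as $\phi_{\rm near}+\phi_{\rm far}$. The near nodes induce a tree with degrees at most three, and $3-2\sqrt2\ge1/6$. So
\[
\tfrac16\|\phi_{\rm near}\|^2\le D(\phi_{\rm near})\le2D(\phi)+2D(\phi_{\rm far})\le2D(\phi)+12\|\phi_{\rm far}\|^2 .
\]
We have $D(\phi)\le3\mathcal E/c_0$ by~\eqref{eq:resist}, and $\|\phi_{\rm far}\|^2\le\mathcal K/c_0$ by~\eqref{eq:params}. Thus $\|\phi\|^2\le(36\mathcal E+73\mathcal K)/c_0$. Substituting into~\eqref{eq:mass} gives
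\[
\|x\|^2\le\frac{w}{c_0}\,(150\,\mathcal E+292\,\mathcal K)\le\frac{300\ell^2}{s}(\mathcal E+\mathcal K)=\frac{\mathcal E+\mathcal K}{2\theta}.
\]
The right side of~\eqref{eq:form} is therefore at most zero, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ell=\lfloor1/(170\sqrt\eta)\rfloor$. Then $\ell\ge2$, $\ell\ge1/(340\sqrt\eta)$ and $(170\ell)^{-2}\ge\eta$. Put $\beta=2+\tau/\ell^2\le340^2(1+\eta\tau)$, and let $k$ be the largest integer with $4^{k+1}\beta^2\le L/8$. For a small enough absolute constant $c$,
\[
k>\log_4\frac{L}{128\beta^2}\ge\log_4\frac{cL}{(1+\eta\tau)^2}.
\]
If the right side is not positive, the theorem is trivial. Otherwise $k\ge1$, and Lemma~\ref{lem:paths} gives a $(k\ell,L/8)$-obstruction $H$ with $\rho(H)>(1+\eta)\tau$. It has $O(L\tau^3/\eta)=O(n^{1/10})$ nodes, which is at most $n^{1/8}$ for large $n$.

The graph $H$ is also an obstruction for every smaller radius. Lemma~\ref{lem:hiding} therefore forces $r>k\ell$. This is the claimed bound once $c\le1/(340\ln4)$.
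\end{proof}

\end{document}
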